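# Approximate Cross-Validation along the Training Path of a Fixed-Size ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative approximate cross-validation (IACV) follows all $n$ leave-one-out runs of gradient descent to accuracy $n^{-2}$ when the loss is smooth and well conditioned. We study piecewise smooth, nonconvex losses, including ReLU networks of any fixed depth and width. We assume bounded i.i.d. data whose inputs have a bounded density, a bounded total step size, and iterates that stay in a bounded region where no unit degenerates.

We give a method that recovers the $n^{-2}$ rate, up to logarithms, in near-linear time for any fixed number of gradient descent steps. Higher-order versions reach any polynomial accuracy for every deleted point after $O(\log^2 n)$ expected refits. We also give bounds for stochastic and proximal updates, and for growing numbers of steps under a separation or analyticity condition.

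Under additional regularity, we find the limit law of the leave-one-out paths over a fixed number of gradient descent steps. It is a nonlinear recursion driven by independent Poisson processes. When the kinks are nondegenerate, it shows that IACV and differentiation through training have error of order $1/n$ with probability bounded away from zero. This is the order obtained by making no correction at all, and replacing the Hessian does not improve it.

## 1 Introduction

Leave-one-out cross-validation (CV) asks what a learning algorithm would have returned without each of its $n$ training points. The same question underlies data attribution and data deletion. Answering it directly takes $n$ training runs, so much effort has gone into approximating these runs from a single one.

**Background: approximation along the training path.** Let $\widehat\theta^{(t)}$ be the $t$th iterate of gradient descent (GD), and let $\widehat\theta_{-i}^{(t)}$ be the iterate when point $i$ is deleted. Luo, Ren and Barber (2023) introduced IACV, which linearizes the gradient around $\widehat\theta^{(t)}$ and shares this linearization among the $n$ runs. When the Hessian is Lipschitz and well conditioned along the path, deletion moves the iterate by $O(1/n)$, and IACV predicts the move to within $O(1/n^2)$.

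**The challenge: kinks.** Neural networks are a natural use for a pathwise method, since they are seldom trained to a minimizer. For a ReLU network, however, the gradient jumps whenever a unit switches on or off at a training point. The Hessian from automatic differentiation does not see these jumps.

More data does not make them negligible. A move of size $1/n$ switches a unit at about one of the $n$ training points. One switch changes the average gradient by order $1/n$, which is as much as the deletion itself does. The error then affects which units switch at the next step.

**Our contribution: kink-aware approximate CV.** We address the following question.

> What does deleting one point do to the training path of a ReLU network, and can all $n$ answers be computed as accurately and cheaply as in the smooth case?

The architecture is fixed throughout. The total step size is bounded, and Assumptions 1–3 below are in force. No convexity of the loss is required.

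1. **The smooth rate can be recovered.** Our method, KACV, treats $O(\log n)$ points near the kinks exactly and expands the rest. For a fixed number of GD steps, its first-order version has mean error $O(\log^3 n/n^2)$ and costs $O(n\log n)$. The version of order $m$ certifies error $O((\log n/n)^{m+1})$ for all but $O(\log^2 n)$ indices in expectation, and these can be refitted (Theorems 1 and 3).

2. **The leave-one-out paths have an explicit random limit.** For a fixed number of GD steps, a continuous input density and distinct kink hyperplanes, $n(\widehat\theta_{-i}^{(t)}-\widehat\theta^{(t)})$ converges to a Poisson-driven recursion (Theorem 4). The randomness is shared by all $i$, so averaging over $i$ does not in general remove it.

3. **No choice of Hessian suffices.** In that setting, under a nondegeneracy condition, every approximation that is linear in finitely many features of the deleted point has error at least $c/n$ with probability bounded away from zero (Theorem 5).

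The first result rests on an anti-concentration bound (Theorem 2). It says that a training point rarely comes within about $n^{-2}$ of a kink. The difficulty is that each point moves the kinks by order $1/n$, and does so discontinuously.

### 1.1 Additional Related Literature

Most approximate CV methods start from an exact minimizer (Beirami et al., 2017; Giordano et al., 2019; Rad and Maleki, 2020). Nonsmooth penalties are treated by Wilson et al. (2020) and, in high dimensions, by Bellec (2026). Wang et al. (2018) derive formulas at the minimizer for nonsmooth convex losses, separating the points at singularities from the others. Tan and Bellec (2026) estimate risk along primal–dual iterations for nonsmooth regression. These works do not approximate leave-one-out paths of a nonconvex loss with a discontinuous gradient.

Derivatives of a training run with respect to sample weights are used for attribution and deletion by Hara et al. (2019), Bae et al. (2024) and Gunn (2026). It is known that derivatives of discretized nonsmooth dynamics can be misleading (Stewart and Anitescu, 2010). The closest work on this issue is by Li, Zhou and Yan (2026). They follow activation switches to compare the derivative of a ReLU training run with its response to a finite perturbation. We study random data at the scale of a single deletion, and obtain a limit law and an accurate algorithm.

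Three of our ideas have classical precedents. Portnoy and Koenker (1997) accelerate quantile regression by aggregating points far from the kink and retaining the others. The jackknife for the median has a random limit determined by local spacings (Efron, 1982). Proving anti-concentration by varying one random coordinate follows Wegner (1981).

## 2 Kink-Aware Approximate CV

### 2.1 Framework

Write a data point as $Z=(U,V)$. Here $U$ lies in the closed unit ball $\mathbb B\subset\mathbb R^d$, and $V$ lies in a compact Euclidean set $\mathcal V$. The parameter is $\theta\in\mathbb R^p$. The kinks are described by $M$ *gates*
$$a_k(u;\theta)=w_k(\theta)^\top u+b_k(\theta),\qquad k\in[M].$$
Their signs form the *pattern* $\sigma(u;\theta)=(\mathbf 1\{a_k(u;\theta)>0\})_{k\in[M]}$. The loss is continuous in $\theta$ and is assembled from smooth pieces $\ell_\sigma$, $\sigma\in\{0,1\}^M$. With $g_\sigma=\nabla_\theta\ell_\sigma$, we write
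$$\ell(z;\theta)=\ell_{\sigma(u;\theta)}(z;\theta),\qquad g(z;\theta)=g_{\sigma(u;\theta)}(z;\theta).$$

For a ReLU network, $U$ is the input and $V$ is the label. There is one gate for each unit and each on/off configuration of the earlier layers, namely the preactivation of that unit under that configuration. Reading a pattern layer by layer determines which units are on. Then $g$ is the gradient returned by backpropagation.

Fix an initial point $\theta^{(0)}$, step sizes $\alpha_t$, batches $S_t\subseteq[n]$ of size $K$, and a closed proper convex penalty $h$. Let $\operatorname{prox}_t$ be the proximal map of $\alpha_th$. The run with $D\subseteq[n]$ deleted is
$$\widehat\theta_{-D}^{(t)}=\operatorname{prox}_t\Big(\widehat\theta_{-D}^{(t-1)}-\alpha_t\sum_{j\in S_t\setminus D}g(Z_j;\widehat\theta_{-D}^{(t-1)})\Big),\qquad t=1,\dots,T.\tag{1}$$
The full run $\widehat\theta^{(t)}$ has $D=\emptyset$. This covers GD, stochastic gradient descent (SGD) and proximal GD. We put $\gamma_t=K\alpha_t$ and assume $\sum_t\gamma_t\le\tau$.

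### 2.2 Estimation Procedure

KACV has a threshold $\rho>0$ and an order $m\ge1$. At step $t$, define the *near set*
$$N_t=\{j\in S_t:\ \min_k|a_k(U_j;\widehat\theta^{(t-1)})|\le\rho\}.$$
For $j\in S_t\setminus N_t$, let $P_{t,j}$ be the degree-$m$ Taylor polynomial of $g(Z_j;\cdot)$ at $\widehat\theta^{(t-1)}$. Starting from $\theta^{(0)}$, compute
$$\widetilde\theta_{-i}^{(t)}=\operatorname{prox}_t\Big(\widetilde\theta_{-i}^{(t-1)}-\alpha_t\!\!\sum_{j\in S_t\setminus(N_t\cup\{i\})}\!\!P_{t,j}(\widetilde\theta_{-i}^{(t-1)})-\alpha_t\!\!\sum_{j\in N_t\setminus\{i\}}\!\!g(Z_j;\widetilde\theta_{-i}^{(t-1)})\Big).\tag{2}$$
Taking $m=1$ and an empty near set gives IACV with automatic differentiation.

The procedure also checks its own answer. It *flags* $i$ if
$$|a_k(U_j;\widetilde\theta_{-i}^{(t-1)})|\le\rho^{m+1}\quad\text{for some }t\le T,\ j\in N_t\setminus\{i\},\ k\in[M].$$
A flagged index may be refitted using (1). An index that belongs to no batch has $\widetilde\theta_{-i}^{(t)}=\widehat\theta_{-i}^{(t)}=\widehat\theta^{(t)}$, and we never flag it.

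## 3 Computation and Memory Complexity

Let $A_p$ be the cost of one gradient together with its gates, $B_p$ the cost of one Hessian, and $D_p$ the cost of a proximal step. The polynomial $\sum_{j\in S_t\setminus N_t}P_{t,j}$ is formed once per iteration. With $\rho$ of order $\log n/K$, Theorem 1 gives $|N_t|=O(\log n)$. For $m=1$, the costs per iteration have the following orders.

| Method | Cost |
|---|---|
| Exact leave-one-out | $n(KA_p+D_p+p)$ |
| IACV | $K(A_p+B_p)+n(p^2+D_p)$ |
| KACV before refitting | $K(A_p+B_p)+n(p^2+D_p+A_p\log n)$ |

Working memory is $O(np+p^2)$. For general $m$, the shared polynomial has at most $p(m+1)^p$ coefficients. Costs count exact arithmetic operations, and constants depend on the architecture.

In a deep network, it is enough to inspect the realized preactivations when forming $N_t$ and the flags. As long as these keep their signs, the smooth piece is unchanged, and this is all that the proof of Theorem 1 uses.

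## 4 Accuracy Guarantees for KACV

We use the error measures of Luo et al. (2023). With $\mathrm{CV}(\{\theta_i\})=n^{-1}\sum_i\ell(Z_i;\theta_i)$, they are
$$\mathrm{Err}^{(t)}_{\rm approx}=\frac1n\sum_i\|\widetilde\theta_{-i}^{(t)}-\widehat\theta_{-i}^{(t)}\|,\qquad \mathrm{Err}^{(t)}_{\rm CV}=\big|\mathrm{CV}(\{\widetilde\theta_{-i}^{(t)}\})-\mathrm{CV}(\{\widehat\theta_{-i}^{(t)}\})\big|.$$

Fix a closed set $\Theta\subset\mathbb R^p$ and $L\ge1$. The first two assumptions are imposed on $\Theta^+=\{\theta:\operatorname{dist}(\theta,\Theta)<1/L\}$, for all $z\in\mathbb B\times\mathcal V$.

**Assumption 1.** Each $g_\sigma$ is continuous in $(z,\theta)$, is $L$-Lipschitz in $u$, and is $C^{m+1}$ in $\theta$. Moreover, $\|g_\sigma\|\le L$ and $\|\nabla_\theta^lg_\sigma\|_{\rm op}\le l!\,L^l$ for $1\le l\le m+1$.

**Assumption 2.** Each $(w_k,b_k)$ is $C^1$, with $\|\nabla_\theta a_k\|\le L$ and $1/L\le\|(w_k,b_k)\|\le L$.

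**Assumption 3.** The data are i.i.d. with law $P$, and $U$ has a conditional density $f(u\mid v)\le L$ given $V=v$. The initial point, steps and batches are deterministic.

Random choices made independently of the data are covered by conditioning on them.

Below, $C$ and $C_0$ depend only on $(d,M,L,\tau)$, and $C$ may change between occurrences. We take $C_0$ sufficiently large and assume
$$n\ge2,\qquad T\le n,\qquad C_0\frac{\log n}{K}\le\rho\le\frac1{C_0}.\tag{3}$$
Lemma 1 provides an event $\mathcal E$, of probability at least $1-n^{-3}$, on which no thin slab contains too many points of a batch. Our guarantees hold on
$$\mathcal G=\mathcal E\cap\{\widehat\theta^{(t)}\in\Theta\text{ for }0\le t\le T\}.$$
Thus the only path required to stay in $\Theta$ is the observed one.

### 4.1 Guarantees for GD, SGD and Proximal GD

Define the *margin* of the $i$th exact run by
$$\mu_i=\min\{|a_k(U_j;\widehat\theta_{-i}^{(t-1)})|:\ t\le T,\ j\in S_t\setminus\{i\},\ k\in[M]\}.$$

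**Theorem 1 (Certified accuracy).** *Suppose Assumptions 1–3 and (3) hold. On $\mathcal G$, we have $|N_t|\le CK\rho$ for all $t$, and*
$$\max_{t\le T}\|\widetilde\theta_{-i}^{(t)}-\widehat\theta_{-i}^{(t)}\|\le\begin{cases}\rho^{m+1}&\text{if $i$ is not flagged},\\ \rho&\text{if $i$ is flagged.}\end{cases}$$
*On $\mathcal G$, every flagged index satisfies $\mu_i\le2\rho^{m+1}$.*

It remains to show that small margins are rare. Let $Q$ be the largest number of near encounters of any one point with the kinks of the full run:
$$Q=\max_j\#\{(t,k):\ j\in S_t,\ |a_k(U_j;\widehat\theta^{(t-1)})|\le\rho\}.$$
This number is observed, and it is always at most $MT$.

**Theorem 2 (Anti-concentration along the path).** *Suppose Assumptions 1–3 and (3) hold. For every $i$, every $q\ge0$ and every $0<x\le2\rho^2$,*
$$\mathbb P(\mathcal G,\ Q\le q,\ \mu_i\le2\rho^2)\le C\,2^q\,TK\rho^2,\tag{4}$$
$$\mathbb P(\mathcal G,\ \mu_i\le x)\le C\,e^{CTK\rho}\,TKx.\tag{5}$$

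Apart from the factor $2^q$, (4) is the union bound that would hold if the path were independent of the data. The two theorems give our main guarantee.

**Theorem 3 (Approximation and CV error of KACV).** *Suppose Assumptions 1–3 and (3) hold with $\rho=C_0\log n/K$. Put $\kappa_T=T\min\{T,n/K\}$.*

*(a) For every $q\ge0$, without any refitting,*
$$\mathbb E\Big[\mathbf 1\{\mathcal G,Q\le q\}\max_{t\le T}\big(\mathrm{Err}^{(t)}_{\rm approx}+\mathrm{Err}^{(t)}_{\rm CV}\big)\Big]\le C\,2^q\kappa_T\frac{\log^3n}{nK}.$$
*Moreover,*
$$\mathbb E\big[\mathbf 1\{\mathcal G,Q\le q\}\,\#\{\text{flagged indices}\}\big]\le C\,2^q\kappa_T\log^2n.$$

*(b) If $K=n$, $n\ge C$ and $m\ge CT$, then $\mathbb P(\mathcal G,\text{ some index is flagged})\le1/n$.*

For fixed $T$, take $q=MT$, which removes the restriction on $Q$. The rates are then $n^{-2}$ for GD and proximal GD, and $(nK)^{-1}$ for SGD, up to logarithms. They match the rates of Luo et al. (2023) for smooth losses. Their bounds are uniform in $t$ and use strong convexity along the path, whereas ours use a bounded total step size.

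After refitting, *every* index has error at most $\rho^{m+1}$ on $\mathcal G$. So for fixed $T$ and sufficiently smooth pieces, all $n$ leave-one-out GD paths can be computed to any polynomial accuracy at the expected cost of $O(\log^2n)$ training runs on this event.

### 4.2 Growing Numbers of Steps

There are two ways to avoid exponential dependence on $T$. For analytic pieces, Theorem 3(b) applies without any condition on $Q$, and the number of Taylor coefficients is polynomial in $T$ for fixed $p$. For the first-order method, it is enough that the kinks keep moving.

Let $c_k=(w_k,b_k)/\|(w_k,b_k)\|$. Consider the pairs $(t,k)$, $0\le t<T$, whose hyperplane $\{a_k(\cdot;\widehat\theta^{(t)})=0\}$ meets $2\mathbb B$. Let $\mathcal S_\varepsilon$ be the event that, for any two such pairs, the angle between the vectors $c_k(\widehat\theta^{(t)})$ has sine at least $\varepsilon$.

**Proposition 1.** *Suppose Assumptions 1–3 and (3) hold.*

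*(a) $\mathbb P(\mathcal G,\mathcal S_\varepsilon,Q\ge2)\le CT^2K\rho^2/\varepsilon$.*

*(b) Take GD with $h=0$, $\gamma_t=\tau/T$, and $\theta^{(0)}$ interior to $\Theta$. Suppose that the hyperplanes meeting $2\mathbb B$ at $\theta^{(0)}$ are distinct, and that each satisfies $\nabla c_k(\theta^{(0)})\,\mathbb Eg(Z;\theta^{(0)})\ne0$. For every sufficiently small fixed $\tau$, there is $c>0$ such that $\mathbb P(\mathcal G\cap\mathcal S_{c/T})\to1$, uniformly in $T\le n$.*

In the setting of (b), with $\rho=C_0\log n/n$, we have $Q\le1$ with probability tending to one whenever $T^3\log^2n=o(n)$. The error bound is then $CT\log^3n/n^2$.

**Which models are covered?** Take a ReLU network with biases, bounded labels, and squared or logistic loss. Its pieces are analytic. By Cauchy's estimates, Assumption 1 holds on compact sets for all $m$ with a single $L$. Assumption 2 holds, for $L$ large, on any compact $\Theta$ on which no gate is the zero function of $u$. The excluded parameters form a closed Lebesgue-null set, since $b_k$ contains the unit's own bias with coefficient one.

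## 5 Limiting Behavior of the Leave-One-Out Paths

We now identify what the near set corrects. In this section the algorithm is GD with $h=0$ and $\alpha_t=\gamma_t/n$. Both $T$ and the $\gamma_t>0$ are fixed as $n\to\infty$. Define the population path by
$$\theta_0^*=\theta^{(0)},\qquad\theta_t^*=\theta_{t-1}^*-\gamma_t\,\mathbb Eg(Z;\theta_{t-1}^*).$$

**Assumption 4.** The points $\theta_0^*,\dots,\theta_T^*$ are interior to $\Theta$. Each $f(\cdot\mid v)$ is continuous on $\mathbb R^d$. Among the hyperplanes $\mathcal H_{t,k}=\{u:a_k(u;\theta_t^*)=0\}$ with $0\le t<T$, those that meet $\mathbb B$ are pairwise distinct.

Call $(t,k)$ *active* if $\mathcal H_{t,k}$ meets $\mathbb B$. For an active pair, let $\lambda_{t,k}$ be surface measure on $\mathcal H_{t,k}$ (a unit point mass if $d=1$), and set
$$\nu_{t,k}(dz)=\|w_k(\theta_t^*)\|^{-1}f(u\mid v)\,\lambda_{t,k}(du)\,P_V(dv).$$
Set $\nu_{t,k}=0$ otherwise. Let $J_{t,k}(z)=g_{\sigma^1}(z;\theta_t^*)-g_{\sigma^0}(z;\theta_t^*)$, where $\sigma^b$ is $\sigma(u;\theta_t^*)$ with its $k$th entry set to $b$. This is the jump of the gradient across gate $k$.

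Let $\Pi_0,\dots,\Pi_{T-1}$ be independent Poisson processes of triples $(k,x,z)$ with $x\in\mathbb R$. In $\Pi_t$, the points with label $k$ have intensity $dx\,\nu_{t,k}(dz)$. Define
$$\Phi_t(\delta)=\sum_{(k,x,z)\in\Pi_t}J_{t,k}(z)\Big[\mathbf 1\{x+\nabla_\theta a_k(u;\theta_t^*)^\top\delta>0\}-\mathbf 1\{x>0\}\Big].$$
Only the finitely many points with $|x|\le L\|\delta\|$ contribute. Let $H_t=\mathbb E\,\nabla_\theta g(Z;\theta_t^*)$ be the mean of the pointwise Hessian, which exists almost surely. Starting from $\Psi_0=0$, put
$$\Psi_{t+1}(z)=(I-\gamma_{t+1}H_t)\Psi_t(z)-\gamma_{t+1}\Phi_t(\Psi_t(z))+\gamma_{t+1}g(z;\theta_t^*).\tag{6}$$
Let $\Psi_t^\circ$ solve (6) with the $\Phi_t$ term omitted.

**Theorem 4 (Limit law).** *Suppose Assumptions 1–4 hold with $m=1$. Put $\Delta_i^{(t)}=n(\widehat\theta_{-i}^{(t)}-\widehat\theta^{(t)})$. Then $\max_{i,t}\|\Delta_i^{(t)}\|=O_P(1)$. For every fixed $l$,*
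$$\big(Z_i,(\Delta_i^{(t)})_{t\le T}\big)_{i\le l}\ \Rightarrow\ \big(Z_i,(\Psi_t(Z_i))_{t\le T}\big)_{i\le l},$$
*where the Poisson processes are common to all $i$ and independent of the $Z_i$. Moreover, for each $t\le T$,*
$$n\Big(\mathrm{CV}(\{\widehat\theta_{-i}^{(t)}\})-\frac1n\sum_i\ell(Z_i;\widehat\theta^{(t)})\Big)\Rightarrow\int g(z;\theta_t^*)^\top\Psi_t(z)\,dP(z).$$
*The errors of IACV satisfy*
$$n\,\mathrm{Err}^{(t)}_{\rm approx}\Rightarrow\int\|\Psi_t-\Psi_t^\circ\|\,dP,\qquad n\,\mathrm{Err}^{(t)}_{\rm CV}\Rightarrow\Big|\int g(\cdot;\theta_t^*)^\top(\Psi_t-\Psi_t^\circ)\,dP\Big|.$$

The kinks contribute a bias and a fluctuation. By Campbell's formula,
$$\mathbb E\Phi_t(\delta)=\Gamma_t\delta,\qquad\Gamma_t=\sum_k\int J_{t,k}(z)\,\nabla_\theta a_k(u;\theta_t^*)^\top\,d\nu_{t,k}(z).$$
Since $\Psi_t$ is independent of $\Pi_t$, the mean $\mathbb E\Psi_t(z)$ follows the linear recursion with $H_t+\Gamma_t$ in place of $H_t$. Thus $\Gamma_t$ is the curvature that automatic differentiation omits.

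Restoring $\Gamma_t$ removes the bias, but it does not restore the rate. Call an approximation $\theta'_{-i}$ at time $t$ *linear in a feature map* $\phi$ if
$$n(\theta'_{-i}-\widehat\theta^{(t)})=A_n\phi(Z_i)+R_i,\qquad\|A_n\|=O_P(1),\qquad\frac1n\sum_i\|R_i\|=o_P(1).$$
Here $\phi$ is fixed, bounded, finite-dimensional and $P$-a.e. continuous. The matrix $A_n$ may depend on the data in any way.

The choice $\phi=(g(\cdot;\theta_s^*))_{s\le t}$ covers IACV and the derivative of the run with respect to a sample weight. It also covers their variants in which the average Hessians are replaced by any $O_P(1)$ matrices shared over $i$, such as smoothed Hessians or $H_s+\Gamma_s$.

**Theorem 5 (Lower bound for linear approximations).** *In the setting of Theorem 4, fix $2\le t\le T$. Suppose that, for some $k$, a set of points $z'$ of positive $\nu_{t-1,k}$-measure satisfies both of the following:*

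- *$J_{t-1,k}(z')\ne0$;*
- *the law of $W_{z'}=\nabla_\theta a_k(u';\theta_{t-1}^*)^\top\Psi_{t-1}^\circ(Z)$, with $Z\sim P$, is not supported on a finite set.*

*Then for every $\phi$ there is $c>0$ such that every approximation linear in $\phi$ satisfies*
$$\liminf_{n\to\infty}\mathbb P\big(\mathrm{Err}^{(t)}_{\rm approx}\ge c/n\big)\ge c.$$

By Theorem 4, the uncorrected estimate $\widehat\theta^{(t)}$ already has error $O_P(1/n)$.

## 6 A Worked Example

Take one ReLU unit with a constant label:
$$\ell(z;\theta)=\tfrac12\big((\theta^\top\bar u)_+-1\big)^2,\qquad\bar u=(u,1).$$
Let $f$ be continuous on $\mathbb R^d$ and positive inside $\mathbb B$. Start at $\theta^{(0)}=(w_0,0)$ with $0<\|w_0\|\le1/2$. Fix $T$ and take $\gamma_t=\gamma$ small.

The last coordinate of $\mathbb Eg(Z;\theta^{(0)})$ is negative. Hence, for small $\gamma$, the ratio of the bias to the norm of the weights increases strictly along the population path. This gives Assumption 4.

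The jump on the kink is $J(z')=-\bar u'\ne0$. On the set where $w_0^\top u>\|w_0\|/2$, the unit stays on, and $W_{z'}/\gamma$ is a polynomial in $u$. As $\gamma\to0$, its coefficients converge, uniformly in $u'\in\mathbb B$, to those of
$$(t-1)(w_0^\top u-1)(u'^\top u+1).$$
This polynomial is nonconstant. So for small $\gamma$, Theorem 5 applies at every $2\le t\le T$.

Finally, $\Gamma_0=-\int\bar u'\bar u'^\top d\nu_{0,1}$. Expanding the two linear recursions gives
$$\mathbb E\int g(\cdot;\theta_t^*)^\top(\Psi_t-\Psi_t^\circ)\,dP=\gamma^2\binom t2\iint\big(\bar u'^\top g(z;\theta^{(0)})\big)^2\,d\nu_{0,1}(z')\,dP(z)+o(\gamma^2).$$
The right side is positive for small $\gamma$. In the mean of the limit law, IACV therefore underestimates the leave-one-out loss at order $1/n$.

## 7 Conclusion and Discussions

For fixed-size ReLU networks, the few training points nearest the kinks affect the leave-one-out paths at leading order. Linearization misses their effect, while evaluating them exactly recovers the smooth rate at logarithmic extra cost.

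The results have limits. The constants grow with the architecture and exponentially with the total step size, so they do not cover overparameterized networks. We have not proved a bound uniform over all training times. Near convergence, a point can meet the same kink repeatedly, which makes $Q$ large and removes the source of independence in Theorem 4. We also report no experiments, so the practical size of the near set remains to be measured.

## Appendix A: Proofs

### A.1 Preliminary bounds

Put $r=\rho/(30L^3e^{L\tau})$. For $C_0$ large, (3) implies
$$K\rho\ge1,\qquad2\rho^2\le Lr,\qquad3Lr\le\frac1{4L},\qquad2Lr+\frac{Le^{L\tau}}K\le\frac1{6L}.\tag{7}$$
Both $b_k$ and $w_k$ are $L$-Lipschitz on balls in $\Theta^+$, because $b_k=a_k(0;\cdot)$ and $2e^\top w_k=a_k(e;\cdot)-a_k(-e;\cdot)$ for unit $e$. For $u\in\mathbb B$ and $\theta\in\Theta^+$, we have $1/L\le2\|w_k\|+|a_k(u;\theta)|$. Hence
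$$|a_k(u;\theta)|\le\frac1{4L}\quad\Longrightarrow\quad\|w_k(\theta)\|\ge\frac1{3L}.\tag{8}$$

**Lemma 1.** *The constants in this lemma do not depend on $\tau$.*

*(a) There is an event $\mathcal E$ of probability at least $1-n^{-3}$ on which, for all $t\le T$, $\theta\in\Theta^+$ and $x\ge0$,*
$$\#\{j\in S_t:\min_k|a_k(U_j;\theta)|\le x\}\le C(Kx+\log n).\tag{9}$$
*On $\mathcal E$, for $\theta\in\Theta$ and $\|\theta'-\theta\|<1/L$,*
$$\sum_{j\in S_t}\|g(Z_j;\theta')-g(Z_j;\theta)\|\le C(K\|\theta'-\theta\|+\log n).\tag{10}$$

*(b) If the angle between unit vectors $c,c'\in\mathbb R^{d+1}$ has sine at least $\varepsilon$, then*
$$\mathbb P\big(|c^\top(U,1)|\le x,\ |c'^\top(U,1)|\le x'\big)\le Cxx'/\varepsilon.$$

*Proof.* (a) A slab of half-width $x$ has probability at most $Cx$. By rounding its direction, offset and width, we can cover its intersection with $\mathbb B$ by one of $n^C$ fixed slabs, of half-width at most $x+3/n$. A binomial variable $B$ satisfies $\mathbb P(B\ge y)\le2^{-y}$ for $y\ge6\mathbb EB$. A union bound therefore gives, with the stated probability, at most $C(Kx+\log n)$ points of each batch in each slab.

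With (8), this proves (9) for $x\le1/(4L)$. For larger $x$ it is trivial. In (10), a term is at most $L\|\theta'-\theta\|$ if the pattern is unchanged, and at most $2L$ otherwise. Count the latter terms by (9) with $x=L\|\theta'-\theta\|$.

(b) Let $\Omega\subset\mathbb B$ be the set in question. The cone $\{s(u,1):u\in\Omega,\ 0\le s\le1\}$ has volume $\operatorname{vol}(\Omega)/(d+1)$. It lies in
$$\{y:\|y\|\le\sqrt2,\ |c^\top y|\le x,\ |c'^\top y|\le x'\},$$
which has volume at most $Cxx'/\varepsilon$. The density of $U$ is at most $L$. ∎

**Lemma 2.** *On $\mathcal G$, all $\widehat\theta_{-D}^{(t)}$ with $|D|\le2$, and all $\widetilde\theta_{-i}^{(t)}$, lie within $r$ of $\widehat\theta^{(t)}$.*

*Proof.* Let $\delta_t$ be one of these distances, and suppose $\delta_{t-1}\le r$. The deleted gradients contribute at most $2L$ to the batch sum. Each Taylor polynomial differs from its constant term by at most $\sum_{l\ge1}(L\delta_{t-1})^l\le2L\delta_{t-1}$. The exactly evaluated terms are controlled by (10). Since proximal maps are nonexpansive,
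$$\delta_t\le(1+C\gamma_t)\delta_{t-1}+C\gamma_t\frac{\log n}K.$$
Here $C$ does not depend on $C_0$. Thus $\delta_t\le e^{C\tau}\log n/K$, which is at most $r$ for $C_0$ large. This closes the induction. ∎

### A.2 Proofs of the accuracy guarantees

**Proof of Theorem 1.** The bound on $|N_t|$ is (9). By Lemma 2, every error is at most $2r\le\rho$.

Fix $i$, and put $e_t=\|\widetilde\theta_{-i}^{(t)}-\widehat\theta_{-i}^{(t)}\|$. For $j\in S_t\setminus N_t$, the pattern is constant on the ball of radius $r$ about $\widehat\theta^{(t-1)}$. On this ball, $\|P_{t,j}-g(Z_j;\cdot)\|\le(Lr)^{m+1}$.

Say that step $t$ *matches* if each $j\in N_t\setminus\{i\}$ has the same pattern at $\widetilde\theta_{-i}^{(t-1)}$ and at $\widehat\theta_{-i}^{(t-1)}$. At a matching step,
$$e_t\le(1+L\gamma_t)e_{t-1}+\gamma_t(Lr)^{m+1}.$$
So if the first $t$ steps match, then
$$Le_t\le e^{L\tau}(Lr)^{m+1}\le\tfrac12\rho^{m+1}.\tag{11}$$
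The gate values of the two runs at the next step then differ by at most $\rho^{m+1}/2$.

If $i$ is not flagged, this forces the next step to match. By induction, (11) holds for all $t$. The same induction applies if $\mu_i>2\rho^{m+1}$. In that case all inspected gate values exceed $\frac32\rho^{m+1}$ in absolute value, so $i$ is not flagged. ∎

**Proof of Theorem 2.** We first prove (4), with $x=2\rho^2$. Fix $t$, $j\in S_t\setminus\{i\}$ and $k$. Let $\mathcal D$ be the event that

- $\mathcal G$ holds and $Q\le q$;
- $|a_l(U_{j'};\widehat\theta_{-i}^{(s-1)})|>x$ for all $s<t$, $j'\in S_s\setminus\{i\}$ and $l$;
- $|a_k(U_j;\widehat\theta_{-i}^{(t-1)})|\le x$.

By considering the first step with a small gate value, we cover the event in (4) by at most $TKM$ such events. It suffices to show $\mathbb P(\mathcal D)\le C2^qx$.

Condition on all the data except $U_j$. Regard $\mathcal D$ as a set of values $u\in\mathbb B$ of $U_j$, and assume it is nonempty. Write $\theta_s(u)=\widehat\theta_{-i}^{(s)}$ and $\theta_s^\dagger=\widehat\theta_{-\{i,j\}}^{(s)}$. The latter does not depend on $u$. For $u\in\mathcal D$, Lemma 2 gives $\|\theta_s(u)-\theta_s^\dagger\|\le2r$. It also shows that the ball of radius $2r$ about $\theta_s^\dagger$ lies in $\Theta^+$.

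**Step 1: restrict to a short segment.** For $u\in\mathcal D$,
$$|a_k(u;\theta_{t-1}^\dagger)|\le x+2Lr\le3Lr.$$
By (7) and (8), $\|w_k(\theta_{t-1}^\dagger)\|\ge1/(3L)$. Let $e$ be the unit vector in this direction, and fix a line $\Lambda$ parallel to $e$. Any $u,u'\in\mathcal D\cap\Lambda$ satisfy
$$\|u-u'\|\le18L^2r.\tag{12}$$

**Step 2: count the histories of point $j$.** The *history* of $u$ is the list of patterns $\sigma(u;\theta_{s-1}(u))$, over the steps $s<t$ with $j\in S_s$. Fix $u_0\in\mathcal D\cap\Lambda$, and write $\widehat\theta^{(s)}(u_0)$ for its full run. For any $u\in\mathcal D\cap\Lambda$,
$$|a_l(u;\theta_{s-1}(u))-a_l(u_0;\widehat\theta^{(s-1)}(u_0))|\le18L^3r+3Lr<\rho.\tag{13}$$
The history is therefore determined, except at the entries where the second gate value has absolute value at most $\rho$. There are at most $q$ such entries. Hence at most $2^q$ histories occur on $\mathcal D\cap\Lambda$.

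**Step 3: compare two values with the same history.** Let $u,u'\in\mathcal D\cap\Lambda$ have the same history. We claim that
$$d_s:=\|\theta_s(u)-\theta_s(u')\|\le e^{L\tau}\|u-u'\|/K\qquad(s<t).\tag{14}$$
Suppose this holds up to $s-1$. By (12), $Ld_{s-1}\le\rho/K\le x$. The second condition defining $\mathcal D$ then shows that every point of $S_s\setminus\{i,j\}$ has the same pattern in the two runs. If $j\in S_s$, its pattern agrees because the histories agree. Thus
$$d_s\le(1+L\gamma_s)d_{s-1}+L\gamma_s\|u-u'\|/K.$$
Iterating from $d_0=0$ proves (14).

Both runs have a gate value of size at most $x$ at step $t$. Using (14) and (7),
$$2x\ge|e^\top w_k(\theta_{t-1}(u))|\,\|u-u'\|-Ld_{t-1}\ge\Big(\frac1{3L}-2Lr-\frac{Le^{L\tau}}K\Big)\|u-u'\|\ge\frac{\|u-u'\|}{6L}.$$
Each history thus occupies a set of diameter at most $12Lx$. So $\mathcal D\cap\Lambda$ has length at most $12L\,2^qx$. Fubini's theorem and the density bound give $\mathbb P(\mathcal D)\le C2^qx$.

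**Step 4: smaller scales.** For (5), take
$$\mathcal D=\mathcal G\cap\{|a_k(U_j;\widehat\theta_{-i}^{(t-1)})|\le x\}.$$
Step 1 is unchanged. Now let the history record the patterns of *all* points of $S_s\setminus\{i\}$, for $s<t$. As in (13), only points in the near sets of the full run at $u_0$ can have varying patterns. There are thus at most $2^{M\sum_s|N_s|}\le e^{CTK\rho}$ histories. For two values with the same history, the recursion for $d_s$ holds without any condition on earlier margins. The rest of Step 3 applies unchanged. ∎

**Proof of Theorem 3.** At most $\min\{n,TK\}$ indices occur in a batch. For each of them, Theorem 1 and (4) give
$$\mathbb P(\mathcal G,\ Q\le q,\ i\text{ is flagged})\le C2^qTK\rho^2.$$
Summing gives the bound on the number of flags. On $\mathcal G$,
$$\max_t\mathrm{Err}^{(t)}_{\rm approx}\le\frac1n\big(\min\{n,TK\}\rho^2+\rho\,\#\{\text{flagged indices}\}\big),$$
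which gives the approximation bound.

A continuous selection among finitely many $L$-Lipschitz functions on a ball is $L$-Lipschitz. Hence $\mathrm{Err}^{(t)}_{\rm CV}\le L\,\mathrm{Err}^{(t)}_{\rm approx}$ on $\mathcal G$. This proves (a).

For (b), apply (5) with $x=2\rho^{m+1}$ and sum over $i$. The result is at most $Cn^3n^{CT}\rho^{m+1}$. For large $n$ we have $\rho\le n^{-1/2}$. The bound is then at most $1/n$ once $m$ exceeds a sufficiently large multiple of $T$. ∎

**Proof of Proposition 1.** (a) We may assume that $\varepsilon$ exceeds a large multiple of $\rho$, since otherwise the bound is trivial.

Suppose $\mathcal G$ and $\mathcal S_\varepsilon$ hold, and point $j$ has two near encounters. By (8), both hyperplanes pass within $3L\rho\le1$ of $U_j$, so their sine is at least $\varepsilon$. Replace the full run by the run without $j$. By Lemma 2, the two gate values are now at most $2\rho$ in absolute value, and the sine is at least $\varepsilon/2$.

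This run is independent of $Z_j$. Lemma 1(b) bounds the probability of the last event by $C\rho^2/\varepsilon$. There are at most $M^2T^2K$ choices of $j$ and the two encounters.

(b) The iterates stay within $L\tau$ of $\theta^{(0)}$, and hence in $\Theta$ for small $\tau$. For small $\tau$, hyperplanes that initially miss $2\mathbb B$ continue to miss it. The remaining hyperplanes of different gates stay separated by a constant angle.

Put $v_k=\nabla c_k(\theta^{(0)})\mathbb Eg(Z;\theta^{(0)})$. By (10), the average gradient along the path is uniformly within $C\tau+o_P(1)$ of $\mathbb Eg(Z;\theta^{(0)})$. So, with probability tending to one, every step decreases $v_k^\top c_k$ by at least $\tau\|v_k\|^2/(2T)$. The unit vectors $c_k(\widehat\theta^{(t)})$ are then at pairwise distance at least $\tau\|v_k\|/(2T)$. They form acute angles for small $\tau$, so their sines are at least $c/T$. ∎

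### A.3 Proofs of the limit results

We use a standard criterion (Resnick, 1987, Chapter 3). Point processes on a locally compact space with a countable base converge in law, in the vague topology, if and only if their Laplace functionals converge to that of the limit for all nonnegative continuous $\varphi$ of compact support. A Poisson process of intensity $\mu$ has Laplace functional $\exp(-\int(1-e^{-\varphi})\,d\mu)$. We write "w.h.p." for "with probability tending to one". Constants may now depend on the fixed problem.

**Proof of Theorem 4.** The main task is to find the limit of
$$\widehat\Pi_t=\sum_{j,k}\delta_{(k,\ n\,a_k(U_j;\widehat\theta^{(t)}),\ Z_j)},\qquad0\le t<T,$$
on $[M]\times\mathbb R\times\mathbb R^d\times\mathcal V$. We construct a path within $o_P(1/n)$ of $\widehat\theta^{(t)}$ that has not yet used the precise positions of the points near its current kinks.

**Step 1: localization.** Induction using (10) and Chebyshev's inequality at the fixed points $\theta_t^*$ gives
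$$\|\widehat\theta^{(t)}-\theta_t^*\|=O_P(n^{-1/2}).$$
Hence $\mathbb P(\mathcal G)\to1$. By Lemma 2, w.h.p. all leave-one-out paths are within $C\log n/n$ of the full path. Inactive gates are bounded away from zero on $\mathbb B$ and can be ignored.

Put $\eta=n^{-2/5}$. For an active pair, let $\mathcal A_{t,k}=\{u:|a_k(u;\theta_t^*)|\le\eta\}$. With $w=w_k(\theta_t^*)$, this slab is a union of *fibres*
$$u(\xi)=y+\xi w/\|w\|^2,\qquad|\xi|\le\eta,\quad y\in\mathcal H_{t,k}.$$
Let $\mathcal B_{t,k}$ be the union of the fibres that meet no other slab $\mathcal A_{s,l}$. The sets $\mathcal B_{t,k}$ are disjoint. A point of $\mathcal A_{t,k}\setminus\mathcal B_{t,k}$ satisfies $|a_l(u;\theta_s^*)|\le C\eta$ for some other active pair $(s,l)$. By Assumption 4 and Lemma 1(b), this set has probability $O(\eta^2)$.

We claim that w.h.p., for all $j$, $k$ and $t<T$,
$$|a_k(U_j;\widehat\theta^{(t)})|\le\frac{\log n}n\quad\Longrightarrow\quad U_j\in\mathcal B_{t,k}.\tag{15}$$
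W.h.p. every point satisfying the left side lies in $\mathcal A_{t,k}$. If it is outside $\mathcal B_{t,k}$, then for some other active pair,
$$|a_k(U_j;\widehat\theta_{-j}^{(t)})|\le C\frac{\log n}n,\qquad|a_l(U_j;\theta_s^*)|\le C\eta,\qquad\|\widehat\theta_{-j}^{(t)}-\theta_t^*\|\le\eta.$$
The iterate $\widehat\theta_{-j}^{(t)}$ is independent of $Z_j$. By Lemma 1(b), this event has probability at most $C\eta\log n/n$. Summing over $j$ proves (15).

**Step 2: a surrogate path.** Define $\mathcal F_t$ as follows. If $U_j\in\mathcal B_{s,k}$ with $s\ge t$, reveal only $(s,k)$, the fibre of $U_j$, and $V_j$. Otherwise reveal $Z_j$. These sigma-fields increase with $t$. Given $\mathcal F_t$, the data are independent. An unrevealed coordinate $\xi$ has a density $f_j$ on $[-\eta,\eta]$, proportional to $f(u(\xi)\mid V_j)$.

Set $\bar\theta_0=\theta^{(0)}$ and
$$\bar\theta_{t+1}=\bar\theta_t-\frac{\gamma_{t+1}}n\sum_j\mathbb E\big[g(Z_j;\bar\theta_t)\mid\mathcal F_{t+1}\big],$$
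freezing the path if it leaves $\Theta$. Then $\bar\theta_t$ is $\mathcal F_t$-measurable. We prove by induction that
$$n\|\bar\theta_t-\widehat\theta^{(t)}\|=o_P(1).\tag{16}$$
Assume (16) at a time $t<T$. In particular, $\|\bar\theta_t-\theta_t^*\|=o_P(\eta)$.

**Step 3: a conditional Poisson limit.** Define the $\mathcal F_{t+1}$-measurable process
$$\bar\Pi_t=\sum_k\sum_{j:U_j\in\mathcal B_{t,k}}\delta_{(k,\ n\,a_k(U_j;\bar\theta_t),\ Z_j)}.$$
For a test function $\varphi$, put $\psi=1-e^{-\varphi}$. The Laplace functional of $\bar\Pi_t$ given $\mathcal F_t$ is $\prod_j(1-\beta_j)$. Here, for $U_j\in\mathcal B_{t,k}$,
$$\beta_j=\int_{-\eta}^\eta\psi\big(k,\ n\,a_k(u(\xi);\bar\theta_t),\ (u(\xi),V_j)\big)f_j(\xi)\,d\xi,$$
and $\beta_j=0$ for the other indices. Uniformly in $j$, the affine map $\xi\mapsto a_k(u(\xi);\bar\theta_t)$ has slope $1+o_P(1)$ and intercept $o_P(\eta)$. So w.h.p. each integrand is supported in an interval of length $C/n$ inside $(-\eta,\eta)$.

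Let $\beta_j'$ be the same integral with $f_j$ replaced by $1/(2\eta)$. On $\{U_j\in\mathcal B_{t,k}\}$, the law of $(y,V_j)$ has density $\|w\|^{-1}\int f(u(\xi)\mid v)\,d\xi$ with respect to $\lambda_{t,k}\otimes P_V$. Therefore
$$\mathbb E\Big[\mathbf 1\{U_j\in\mathcal B_{t,k}\}\sup_\xi\Big|f_j(\xi)-\frac1{2\eta}\Big|\Big]\le\frac1{\|w\|}\int\operatorname*{osc}_{|\xi|\le\eta}f(u(\xi)\mid v)\,d\lambda_{t,k}\,dP_V\to0,$$
by dominated convergence. Multiplying by $C/n$ and summing over $j$ shows that $\sum_j|\beta_j-\beta_j'|=o_P(1)$.

A change of variables and the uniform continuity of $\psi$ give, uniformly over $U_j\in\mathcal B_{t,k}$,
$$\beta_j'=\frac1{2n\eta}\Big(\int\psi(k,x,Z_j)\,dx+o_P(1)\Big).$$
The restriction of $P/(2\eta)$ to $\{u\in\mathcal B_{t,k}\}$ converges weakly to $\nu_{t,k}$, and $n\eta\to\infty$. By Chebyshev's inequality,
$$\sum_j\beta_j\to\sum_k\iint\psi(k,x,z)\,dx\,d\nu_{t,k}(z),\qquad\max_j\beta_j\to0,$$
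both in probability. Thus the conditional Laplace functional converges in probability to that of $\Pi_t$.

**Step 4: closing the induction.** By (15) and (16), the atoms of $\widehat\Pi_t$ in any bounded window are w.h.p. atoms of $\bar\Pi_t$, shifted by $o_P(1)$ in $x$. The limit has no atom at $x=0$. Hence w.h.p. every data point has the same pattern at $\bar\theta_t$ and $\widehat\theta^{(t)}$, and
$$\Big\|\sum_j\big(g(Z_j;\bar\theta_t)-g(Z_j;\widehat\theta^{(t)})\big)\Big\|\le nL\|\bar\theta_t-\widehat\theta^{(t)}\|=o_P(1).$$

Next consider
$$\sum_j\big(g(Z_j;\bar\theta_t)-\mathbb E[g(Z_j;\bar\theta_t)\mid\mathcal F_{t+1}]\big).$$
Given $\mathcal F_{t+1}$, its terms are independent and centered. Only the $O_P(n\eta)$ points in sets $\mathcal B_{s,l}$ with $s>t$ contribute. Their fibres avoid every $\mathcal A_{t,k}$. On the $\mathcal F_t$-measurable event $L\|\bar\theta_t-\theta_t^*\|<\eta$, the pattern at $\bar\theta_t$ is therefore constant on the part of each such fibre in $\mathbb B$. Each term is then at most $C\eta$.

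The sum is thus $O_P(\sqrt{n\eta^3})=o_P(1)$. The two bounds prove (16) at time $t+1$.

The points $Z_1,\dots,Z_l$ are w.h.p. revealed by $\mathcal F_0$, and $\bar\Pi_s$ is $\mathcal F_t$-measurable for $s<t$. Successive conditioning in Step 3 now gives
$$(Z_1,\dots,Z_l,\widehat\Pi_0,\dots,\widehat\Pi_{T-1})\Rightarrow(Z_1,\dots,Z_l,\Pi_0,\dots,\Pi_{T-1}),\tag{17}$$
with independent components on the right.

**Step 5: the recursion.** Subtracting the two GD updates gives
$$\Delta_i^{(t+1)}=\Delta_i^{(t)}+\gamma_{t+1}g(Z_i;\widehat\theta^{(t)})-\gamma_{t+1}\sum_{j\ne i}\Big[g\big(Z_j;\widehat\theta^{(t)}+\Delta_i^{(t)}/n\big)-g(Z_j;\widehat\theta^{(t)})\Big].$$
If $\max_i\|\Delta_i^{(t)}\|\le R$, every such sum has norm at most $LR+2L\,\widehat\Pi_t\{|x|\le LR\}$. By (17) and induction, $\max_{i,t}\|\Delta_i^{(t)}\|=O_P(1)$.

Fix $i\le l$. Split each summand into the change within its original piece and the change of piece. Only $o_P(n)$ patterns differ between $\widehat\theta^{(t)}$ and $\theta_t^*$. By Taylor's theorem and the law of large numbers, the first parts therefore sum to $H_t\Delta_i^{(t)}+o_P(1)$.

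A change of piece can come only from an atom $(k,x,Z_j)$ of $\widehat\Pi_t$ with $|x|\le L\|\Delta_i^{(t)}\|$. By (15), w.h.p. such a point lies in $\mathcal B_{t,k}$, differs from point $i$, and has all its other gate signs as at $\theta_t^*$. Its contribution is
$$\big(J_{t,k}(Z_j)+o_P(1)\big)\Big[\mathbf 1\{x+\nabla_\theta a_k(U_j;\theta_t^*)^\top\Delta_i^{(t)}+o_P(1)>0\}-\mathbf 1\{x>0\}\Big].$$

In the limit, $\Psi_t(Z_i)$ is independent of $\Pi_t$. So almost surely no atom lies at the threshold of either indicator. Also, $J_{t,k}$ is continuous $\nu_{t,k}$-a.e. by Assumption 4, and $g(\cdot;\theta_t^*)$ is continuous $P$-a.e. The continuous mapping theorem, applied inductively and jointly with (17), yields (6).

**Step 6: averages.** Let $F(z,\delta)$ be bounded, and continuous at $(z,\delta)$ for $P$-a.e. $z$ and all $\delta$. By exchangeability and Step 5, for each integer $l\ge1$,
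$$\mathbb E\Big(\frac1n\sum_iF(Z_i,\Delta_i^{(t)})\Big)^l=\mathbb E\prod_{i\le l}F(Z_i,\Delta_i^{(t)})+O(1/n)\to\mathbb E\Big(\int F(z,\Psi_t(z))\,dP\Big)^l.$$
Hence
$$\frac1n\sum_iF(Z_i,\Delta_i^{(t)})\Rightarrow\int F(z,\Psi_t(z))\,dP(z).\tag{18}$$
Taking linear combinations gives joint convergence for finitely many $F$. We know that $\max_i\|\Delta_i^{(t)}\|$ is tight, and $\sup_z\|\Psi_t(z)\|<\infty$ almost surely. By truncation, it is therefore enough that $F$ be bounded on bounded sets of $\delta$.

Uniformly over the indices with $\min_k|a_k(U_i;\theta_t^*)|>\eta$,
$$n\big[\ell(Z_i;\widehat\theta_{-i}^{(t)})-\ell(Z_i;\widehat\theta^{(t)})\big]=g(Z_i;\theta_t^*)^\top\Delta_i^{(t)}+o_P(1).$$
For the remaining $o_P(n)$ indices, both sides are uniformly $O_P(1)$. The limit of the CV loss follows from (18).

Finally, the rescaled IACV displacement $\Delta_i^{\circ(t)}$ obeys
$$\Delta_i^{\circ(t+1)}=\Big(I-\frac{\gamma_{t+1}}n\sum_{j\ne i}\nabla_\theta g_{\sigma(U_j;\widehat\theta^{(t)})}(Z_j;\widehat\theta^{(t)})\Big)\Delta_i^{\circ(t)}+\gamma_{t+1}g(Z_i;\widehat\theta^{(t)}).$$
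It is uniformly bounded on $\mathcal G$, and the matrices converge to $I-\gamma_{t+1}H_t$ uniformly in $i$. By (10), $n^{-1}\sum_i\|\Delta_i^{\circ(t)}-\Psi_t^\circ(Z_i)\|=o_P(1)$. The same expansion of the loss applies to IACV. The two error limits follow from (18) with $F=\|\delta-\Psi_t^\circ(z)\|$ and $F=g(z;\theta_t^*)^\top(\delta-\Psi_t^\circ(z))$. ∎

**Proof of Theorem 5.** Put $\zeta=\inf_A\int\|\Psi_t-A\phi\|\,dP$.

**Step 1: $\mathbb P(\zeta>0)>0$.** Choose $R>\max_{s\le t}\sup_z\|\Psi_s^\circ(z)\|$. Consider the event that, in the window $|x|\le LR$, the processes $\Pi_0,\dots,\Pi_{t-2}$ have no atoms and $\Pi_{t-1}$ has exactly one. Require this atom to be $(k,x,z')$ with $k$ and $z'$ as in the theorem. This event has positive probability. Given the event and $z'$, the coordinate $x$ is uniform on $[-LR,LR]$. On the event,
$$\Psi_t=\Psi_t^\circ-\gamma_tJ_{t-1,k}(z')\big[\mathbf 1\{W_{z'}>-x\}-\mathbf 1\{x>0\}\big].$$

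Let $\mathcal W\subset L^1(P)$ be the finite-dimensional space spanned by the constants and the coordinates of $\phi$ and $\Psi_t^\circ$. It is closed, and $J_{t-1,k}(z')\ne0$. So $\zeta=0$ implies $\mathbf 1\{W_{z'}>-x\}\in\mathcal W$.

Suppose this membership held for almost every $x\in[-LR,LR]$. Take $N>\dim\mathcal W$, and choose support points $y_0<\dots<y_N$ of $W_{z'}$. They lie in $[-LR,LR]$. We could then choose $s_l\in(y_{l-1},y_l)$ with $\mathbf 1\{W_{z'}>s_l\}\in\mathcal W$, for $l=1,\dots,N$. These indicators are linearly independent, because each interval $(s_l,s_{l+1}]$, with $s_{N+1}=\infty$, has positive probability. This contradicts $N>\dim\mathcal W$.

Hence $\zeta>0$ for a set of $x$ of positive measure. Fubini's theorem proves the claim.

**Step 2: finite samples.** Choose $c>0$ with $\mathbb P(\zeta>3c)\ge2c$. This choice does not depend on $A_n$. Choose $B$ with $\limsup_n\mathbb P(\|A_n\|>B)\le c$. Take a finite set $\mathcal N$ of matrices such that each $A$ with $\|A\|\le B$ has some $A'\in\mathcal N$ with $\sup_z\|(A-A')\phi(z)\|\le c$. On $\{\|A_n\|\le B\}$,
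$$n\,\mathrm{Err}^{(t)}_{\rm approx}\ge\min_{A\in\mathcal N}\frac1n\sum_i\|\Delta_i^{(t)}-A\phi(Z_i)\|-c-o_P(1).$$
By (18), the minimum converges in law to a variable that is at least $\zeta$. The portmanteau theorem gives
$$\liminf_n\mathbb P\big(n\,\mathrm{Err}^{(t)}_{\rm approx}\ge c\big)\ge2c-c=c.\qquad∎$$
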